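# Low-rank projections onto the general simplex: an Eckart–Young theorem with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to project onto sparse vectors with a budget constraint is to shift the input, threshold it, and tune the shift until the budget is met. For vectors this fails on an exceptional set of budgets, and a single weighted budget makes the projection NP-hard. We ask how far the same scheme can be from correct when sparsity is replaced by rank, and we answer exactly. Under $m$ linear constraints, and for almost every budget, the nearest rank-$s$ matrix keeps $s$ singular triples of a shifted input, and at most $m-1$ kept–discarded pairs are in the wrong order. Every pattern allowed by this bound occurs. We then give a randomized algorithm that computes the projection to exponential accuracy in polynomial time, for every fixed $m$ and arbitrary rank, without relaxing the rank.

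## 1 Introduction

Projected gradient methods for sparse and low-rank learning need the nearest point of a non-convex set at every iteration. Without side constraints, this point is given by hard thresholding or by the truncated singular value decomposition (SVD) [3]. Many models also carry a few linear *budget* constraints, such as a total weight, a trace, or some known entries.

Kyrillidis, Becker and Cevher [1] studied sparse projections onto the standard simplex and onto the general simplex $\{\beta:\sum_i\beta_i=\lambda\}$. Their greedy selector (GSSP) solves the first problem. For the second, their relaxed selector (RSSP) thresholds $w+\tau\mathbb 1$ and searches for a shift $\tau$ that meets the budget. Such a shift certifies optimality, but it does not exist when $\lambda$ lies in an exceptional set $\Lambda$. The later version [2] uses an exact greedy rule instead, and treats Hermitian matrices with a trace constraint through their eigenvalues.

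Shifting and truncating makes sense for any matrix and any number of linear constraints, even when no reduction to vectors is available. This raises a question: *when no shift makes the leading singular values the right ones to keep, which ones should be kept?*

**Contributions:** We obtain the following results.

1. We prove that, under $m$ constraints, a regular solution keeps the leading singular values of a shifted matrix up to $m-1$ inversions, or $(m-1)/2$ over $\mathbb C$. The bound is independent of the size and the rank, and it describes exactly the patterns that occur.
2. We prove the same bound for density matrices, the matrix form of the standard simplex, where the trace constraint does not count towards $m$.
3. We compute constrained projections in time $L^{O(m)}$, where $L$ is the bit length of the data and the tolerance. The algorithm covers all strictly convex quadratic losses that differ from the squared Frobenius distance in $m$ directions. For this class, the exponent is optimal up to a constant under the randomized exponential time hypothesis (ETH).

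We know of no earlier polynomial-time algorithm for a fixed number of arbitrary constraints at unrestricted rank. The closest works use duality and convex envelopes [4, 5, 6], which solve the problem when some shifted truncation is feasible. The single-constraint case, Corollary 1 below, is close to these works and can also be derived from them. In general, convexification guarantees only rank $s+O(\sqrt m)$ [7, 8]. Algorithms for few quadratic constraints [9, 10] apply to a factorization of the unknown, but their exponent grows with $s$. Enumerating critical points [11] is exponential even for $m=0$.

Our proofs use several classical ideas. The critical points of the unconstrained problem and their Morse indices were studied in [12], and second-order optimality alone gives a bound of $m$ inversions. The sharp bound needs a global argument. It uses the flags of Wielandt's extremum principle [13], which form a cycle in the manner of Bott and Samelson [14]. Gains of one dimension in a similar spirit appear in Yuan's theorem on two quadratic constraints [15] and in Barvinok's rank bound [16]. Our algorithm uses Newman's rational approximation [17].

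**Notation:** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $d=\dim_{\mathbb R}\mathbb F$. Matrices are $p\times q$ with $1\le s<p\le q$, and $\mathcal R_s$ is the set of those of rank at most $s$. We write $\langle A,X\rangle=\operatorname{Re}\operatorname{tr}(A^*X)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[p]=\{1,\dots,p\}$. Given $W,A_1,\dots,A_m$ with $m\ge1$, and $\tau\in\mathbb R^m$, we set
$$\mathcal A(X)=(\langle A_k,X\rangle)_{k=1}^m,\qquad W_\tau=W+\sum_k\tau_kA_k .$$

## 2 Preliminaries

**Problem statement:** We study a constrained projection and its penalized variant. A solution always means a global minimizer.

**Problem 1.** *Given $\lambda\in\mathbb R^m$, minimize $\|X-W\|^2$ over $X\in\mathcal R_s$ subject to $\mathcal A(X)=\lambda$.*

**Problem 2.** *Given a $C^2$ function $\phi:\mathbb R^m\to\mathbb R$, minimize $f(X)=\|X-W\|^2+\phi(\mathcal A(X))$ over $X\in\mathcal R_s$.*

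Problem 2 includes weighted low-rank approximation in which all but $m$ weights equal one. For unrestricted $m$, that problem is NP-hard [18].

**Remark 1.** The vector form of Problem 1 is NP-hard already for $m=1$. Project $w=\mathbb 1$ onto the $s$-sparse vectors with $a^T\beta=\lambda$, where the $a_i$ are positive integers. The least error on a support $\mathcal S$ of size $s$ is
$$p-s+\Big(\lambda-\sum_{i\in\mathcal S}a_i\Big)^2\Big/\sum_{i\in\mathcal S}a_i^2 .$$
Polynomially many bits of the optimal value therefore decide subset sum with prescribed cardinality.

**Selections:** We need a way to describe truncations that are out of order.

**Definition 1** (Selection and pattern). *A matrix $X$ is a selection of $M$ if $X^*(M-X)=0$ and $(M-X)X^*=0$. Equivalently, there is an SVD such that*
$$M=\sum_{i=1}^p\sigma_iu_iv_i^*,\quad \sigma_1\ge\dots\ge\sigma_p,\qquad X=\sum_{i\in\mathcal S}\sigma_iu_iv_i^*,$$
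*with $\sigma_i>0$ on $\mathcal S$. Among equal singular values, we list the kept ones first. The set $\mathcal S=\{i_1<i_2<\dots\}$ is the pattern of $X$.*

**Definition 2** (Inversions). *An inversion of $\mathcal S$ is a pair $(j,i)$ with $j<i$, $j\notin\mathcal S$ and $i\in\mathcal S$. Their number is $\operatorname{inv}(\mathcal S)=\sum_k(i_k-k)$.*

By the convention on ties, every inversion has $\sigma_j>\sigma_i$. A rank-$s$ selection without inversions is a best rank-$s$ approximation of $M$.

**Definition 3** (Regularity). *A matrix $X$ of rank $r$ is regular if the restriction of $\mathcal A$ to the manifold of rank-$r$ matrices has a surjective differential at $X$.*

By Sard's theorem, for almost every $\lambda$ all feasible points of Problem 1 are regular.

**A reformulation:** As in [1, Lemma 3], we will use the identity
$$\|X-W_\tau\|^2=\|X-W\|^2-2\tau^T\mathcal A(X)+\|W_\tau\|^2-\|W\|^2. \tag{1}$$
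Thus a shift does not affect comparisons between matrices with the same value of $\mathcal A$.

## 3 Efficient low-rank projections under budget constraints

For one real constraint $\langle A,X\rangle=\lambda$, let $C(\tau)$ be the set of values $\langle A,X\rangle$ over the best rank-$s$ approximations $X$ of $W_\tau$. By (1), $C$ is monotone and can be searched by bisection. This gives the matrix version of RSSP, and Corollary 1 shows that its search never fails.

> **Algorithm 1: Relaxed selector for matrices**
> 1. Find $\tau$ with $\lambda\in C(\tau)$.
> 2. Return a best rank-$s$ approximation $X$ of $W_\tau$ with $\langle A,X\rangle=\lambda$, rotating within the tied singular subspace if necessary.

With two real constraints, a suitable shift may not exist (§5.2). However, Theorem 1 confines the disorder to a window of $2m$ singular values around position $s$. We can then describe the solution with $O(m)$ variables, as follows.

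Let $\mathbb F=\mathbb R$. A *template* is a list of nonempty sets $J_1,\dots,J_n\subseteq[p]$ with $n\le2m$ and $\sum_c\binom{|J_c|}2\le m$. Its variables are a shift $\tau$, thresholds $\theta_0,\dots,\theta_n$, and symmetric $p\times p$ matrices $B_c$ supported on $J_c\times J_c$. Since $\sum_c|J_c|\le3m$, there are $p^{O(m)}$ templates, each with at most $7m+1$ variables.

Given a small perturbation $E$ and a rational approximation $h$ of the step function, define
$$M=W_\tau+E,\qquad H_c=h(MM^T-\theta_cI),$$
$$Q=H_0+\sum_{c=1}^n(H_c-H_{c-1})B_c(H_c-H_{c-1}). \tag{2}$$
The term $H_0$ keeps the singular values above the window. Each remaining term selects within one cluster of nearly equal singular values.

> **Algorithm 2: Windowed selector**
> 1. Draw $E$ at random from a fine grid.
> 2. For each template, approximately minimize $f(QM)$ over a box, subject to $\|Q^2-Q\|\le3\eta$ and $\operatorname{tr}Q\le s+\frac14$.
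> 3. Round the best matrix $QM$ to rank at most $s$. Return $0$ if no template is feasible.

The parameters are specified in §4.4.

## 4 Main results

### 4.1 Projection with rank and linear constraints

**Theorem 1.** *Let $X^\star$ be a regular solution of Problem 1, or any solution of Problem 2. Then $X^\star$ is a selection of some $W_\tau$, and one of the following holds:*

- *$\operatorname{rank}X^\star<s$ and $X^\star=W_\tau$;*
- *$\operatorname{rank}X^\star=s$ and its pattern satisfies $d\cdot\operatorname{inv}(\mathcal S)\le m-1$.*

*In Problem 1, only one shift makes $X^\star$ a selection. In Problem 2, we can take $\tau=-\frac12\nabla\phi(\mathcal A(X^\star))$.*

We begin with the local optimality conditions. Let $\mathcal M$ be the manifold of matrices with the same rank as $X^\star$.

**Lemma 1.** *There is a shift $\tau$, unique in Problem 1 and given by the formula above in Problem 2, such that $X^\star$ is a selection of $W_\tau$. Put $\ell(X)=\|X-W_\tau\|^2$. Then:*

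*(a) If $\operatorname{rank}X^\star<s$, then $X^\star=W_\tau$.*

*(b) If $X(t)$ is a smooth curve in $\mathcal M$ with $X(0)=X^\star$ and $\mathcal A(\dot X(0))=0$, then $\frac{d^2}{dt^2}\ell(X(t))\ge0$ at $t=0$.*

*Proof.* The tangent space of $\mathcal M$ at $X^\star$ is $\mathcal T=\{BX^\star+X^\star C\}$, with $B$ and $C$ arbitrary square matrices. Hence $X^\star$ is a selection of $W_\tau$ exactly when $W_\tau-X^\star\perp\mathcal T$. In Problem 1 this is the Lagrange condition, and the multiplier exists and is unique because $\mathcal A(\mathcal T)=\mathbb R^m$. In Problem 2 it follows from $\nabla f(X^\star)=2(X^\star-W_\tau)$.

For (a), suppose $N=W_\tau-X^\star\ne0$, and choose $Z$ of rank one with $\langle N,Z\rangle>0$. In Problem 2, moving to $X^\star+tZ$ decreases $f$ for small $t>0$. In Problem 1, regularity gives a smooth curve $Y(t)$ in $\mathcal M$ with $Y(0)=X^\star$ and $\mathcal A(Y(t))=\lambda-t\mathcal A(Z)$. The curve $Y(t)+tZ$ is feasible, and $\ell$ has derivative $-2\langle N,Z\rangle<0$ along it. Both conclusions contradict optimality.

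For (b), note that $X^\star$ is a critical point of $\ell$ on $\mathcal M$, so the second derivative depends only on $\dot X(0)$. In Problem 1, regularity provides a feasible curve with this velocity, and (1) gives the claim. In Problem 2, (1) and the choice of $\tau$ give
$$(f-\ell)(X(t))=\text{const}+O(\|\mathcal A(X(t)-X^\star)\|^2)=\text{const}+O(t^4).$$
The claim follows because $f(X(t))$ is minimal at $t=0$. □

Each inversion gives a direction in which $\ell$ decreases. The next lemma extends these directions to a closed manifold of better approximations.

**Lemma 2.** *Let $X$ be a rank-$s$ selection of $M$ with pattern $\mathcal S$. There are a compact smooth manifold $\mathcal F$ without boundary, of real dimension $d\cdot\operatorname{inv}(\mathcal S)$, a smooth matrix-valued map $\psi:\mathcal F\to\mathcal R_s$, and a point $o$ with $\psi(o)=X$, with the following property. The function $\|\psi-M\|^2$ has its unique global maximum at $o$, and its Hessian there is negative definite.*

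*Proof.* Let $F_j=\operatorname{span}(u_1,\dots,u_j)$ and
$$\mathcal F=\{V_1\subset\dots\subset V_s:\ \dim V_k=k,\ V_k\subseteq F_{i_k}\}.$$
Given $V_{k-1}$, choosing $V_k$ means choosing a line in $F_{i_k}/V_{k-1}$, a space of dimension $i_k-k+1$. Thus $\mathcal F$ is an iterated bundle of projective spaces. It is a compact manifold without boundary, of real dimension $d\sum_k(i_k-k)$.

Let $o$ be the flag $V_k=\operatorname{span}(u_{i_1},\dots,u_{i_k})$. Define $\psi=PM$, where $P$ is the orthogonal projector onto $V_s$. Then $\|\psi-M\|^2=\|M\|^2-\|PM\|^2$.

Choose unit vectors $z_k\in V_k$ orthogonal to $V_{k-1}$. Since $z_k\in F_{i_k}$,
$$\|PM\|^2=\sum_k\|M^*z_k\|^2\ge\sum_k\sigma_{i_k}^2 .$$
Equality forces each $z_k$ into the span of those $u_j$ with $j\le i_k$ and $\sigma_j=\sigma_{i_k}$. All these $j$ belong to $\mathcal S$, by the convention on ties. Hence equality holds only at $o$.

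For the Hessian, let $T=(t_{ji})_{j\notin\mathcal S,\,i\in\mathcal S}$. Let $Y_T$ have columns $u_i+\sum_jt_{ji}u_j$ for $i\in\mathcal S$, and let $P_T$ project onto its range. With $D=\operatorname{diag}(\sigma_i^2)$,
$$\begin{aligned}\|P_TM\|^2&=\operatorname{tr}\big[(I+T^*T)^{-1}(D_{\mathcal S}+T^*D_{\mathcal S^c}T)\big]\\&=\|X\|^2+\sum_{j,i}(\sigma_j^2-\sigma_i^2)|t_{ji}|^2+O(\|T\|^4).\end{aligned}\tag{3}$$
If $T$ is supported on the inversions, the successive column spans of $Y_T$ form a flag in $\mathcal F$. On these $T$, the quadratic form in (3) is positive definite. They form a space of real dimension $\dim\mathcal F$, so the Hessian of $\|PM\|^2$ at the critical point $o$ is positive definite. □

*Proof of Theorem 1.* By Lemma 1, we may assume $\operatorname{rank}X^\star=s$. Apply Lemma 2 with $M=W_\tau$, and set $g=\mathcal A\circ\psi:\mathcal F\to\mathbb R^m$. Suppose that $\dim\mathcal F\ge m$.

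Near $o$, the map $\psi$ takes values in $\mathcal M$. A nonzero vector in the kernel of $Dg(o)$ would contradict Lemma 1(b), because the Hessian of $\ell\circ\psi$ is negative definite. Hence $\dim\mathcal F=m$ and $Dg(o)$ is invertible.

Next, suppose that $g(V)=g(o)$ for a flag $V\ne o$. Then $\psi(V)$ has the same value of $\mathcal A$ as $X^\star$ and a strictly smaller value of $\ell$. By (1), it is strictly better than $X^\star$ in either problem. This is impossible, so $g(o)$ is a regular value with exactly one preimage.

We now use the mod 2 degree theorem [19, §4]. For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values. A point outside the compact set $g(\mathcal F)$ is a regular value with no preimage. This is a contradiction. □

**Remark 2.** The numbers $i_k-k$ form an integer partition of $\operatorname{inv}(\mathcal S)$. Only $e^{O(\sqrt m)}$ of the $\binom ps$ patterns therefore remain. Discarding $k$ of the $s$ leading singular values creates at least $k^2$ inversions, so $k\le\sqrt{(m-1)/d}$.

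**Corollary 1** (No exceptional set). *Consider a single constraint $\operatorname{tr}(A^*X)=\lambda\in\mathbb F$ with $A\ne0$. For every $\lambda$ there is $\tau\in\mathbb F$ such that the solutions of Problem 1 are exactly the feasible best rank-$s$ approximations of $W+\tau A$.*

*Proof.* The problem is feasible and $m=d$. For almost every $\lambda$, Theorem 1 therefore gives a shift $\tau$ and a feasible best approximation $X$ of $W+\tau A$. Any such pair satisfies
$$\|X\|^2=\langle X,W+\tau A\rangle\le\|X\|\|W\|+|\tau||\lambda|,\qquad \|X\|\ge|\tau|\|A\|_2-\|W\|.$$
So $\tau$ and $X$ stay bounded when $\lambda$ does. Passing to limits gives such a pair for every $\lambda$, and (1) then identifies the solution set. □

### 4.2 Every admissible pattern occurs

**Theorem 2.** *Let $\mathcal S\subset[p]$ have $s$ elements. There is an instance of Problem 1 with $m=d\cdot\operatorname{inv}(\mathcal S)+1$ whose solution is unique, is regular, and has pattern $\mathcal S$ at its unique shift.*

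*Proof.* Let $W$ be diagonal with entries $\sigma_1>\dots>\sigma_p>0$, and let $X_0$ be its selection with pattern $\mathcal S$. We use $m-1$ constraints to make $X_0$ a strict local minimizer, and one more to make it global.

The rank-$s$ matrices near $X_0$ have smooth coordinates $X=P_TW+Y_TC$, with $C\in\mathbb F^{s\times q}$. By (3), up to terms of third order,
$$\|X-W\|^2=\|X_0-W\|^2+\|C\|^2+\sum_{j\notin\mathcal S,\,i\in\mathcal S}(\sigma_i^2-\sigma_j^2)|t_{ji}|^2. \tag{4}$$
To first order, $X_{ji}=\sigma_it_{ji}$.

Impose $X_{ji}=0$ for each inversion $(j,i)$. These are $m-1$ real constraints with independent differentials. The quadratic form in (4) is positive definite on their common kernel. Hence there is $\rho>0$ such that $X_0$ is strictly better than every other matrix in $\mathcal R_s$ that satisfies them and lies within distance $\rho$ of $X_0$.

Choose $0<\gamma<\rho/(2\|X_0\|)$ and put $A=W-(1-\gamma)X_0$. Add the constraint $\langle A,X\rangle=\langle A,X_0\rangle$. By (1), on the feasible set we may replace $W$ with $W-A=(1-\gamma)X_0$. Any feasible $X$ at least as good as $X_0$ thus satisfies
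$$\|X-(1-\gamma)X_0\|\le\gamma\|X_0\|.$$
This gives $\|X-X_0\|<\rho$, and so $X=X_0$.

Finally, the first $m-1$ constraints annihilate the tangent vector $X_0$, while $\langle A,X_0\rangle=\gamma\|X_0\|^2\ne0$. Hence $X_0$ is regular. It is a selection of $W$, so its unique shift is $\tau=0$. □

### 4.3 Projection onto the standard simplex of matrices

Let $W$ and the $A_k$ be Hermitian. In Problem 1, replace $\mathcal R_s$ by the set of $X\succeq0$ with $\operatorname{tr}X=1$ and rank at most $s$. Regularity now refers to the manifold of such matrices of a given rank.

**Theorem 3.** *For every regular solution $X^\star$, there are $\tau\in\mathbb R^m$, $\tau_0\in\mathbb R$ and an eigendecomposition*
$$M=W_\tau+\tau_0I=\sum_i\mu_iu_iu_i^*,\qquad\mu_1\ge\dots\ge\mu_p,$$
*such that $X^\star=\sum_{i\in\mathcal S}\mu_iu_iu_i^*$, with $\mu_i>0$ on $\mathcal S$ and $d\cdot\operatorname{inv}(\mathcal S)\le m-1$. If $|\mathcal S|<s$, then $\mathcal S$ indexes all the positive eigenvalues.*

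*Proof.* Treat the trace as an extra constraint, with multiplier $\tau_0$, on the manifold of positive semidefinite matrices of fixed rank. Its tangent space is $\{BX^\star+X^\star B^*\}$. The proof of Lemma 1 gives $(M-X^\star)X^\star=0$, and it gives property (b) for curves of constant trace. If the rank is less than $s$, the proof of (a) with $Z=uu^*$ gives $M-X^\star\preceq0$, and we are done.

Otherwise, list kept eigenvalues first among ties. Use the manifold $\mathcal F$ of Lemma 2 with the smooth map $\psi=\sum_k\mu_{i_k}z_kz_k^*$. This map preserves the spectrum of $X^\star$, and hence its trace and positivity. Since $z_k^*Mz_k\ge\mu_{i_k}$,
$$\begin{aligned}\|X^\star-M\|^2-\|\psi-M\|^2&=2\sum_k\mu_{i_k}(z_k^*Mz_k-\mu_{i_k})\\&\ge2\mu_{i_s}\Big(\operatorname{tr}(PM)-\sum_k\mu_{i_k}\Big).\end{aligned}$$
Repeat the calculation of Lemma 2 with $\mu_i$ in place of $\sigma_i^2$. The last expression is positive away from $o$ and has a positive definite Hessian at $o$. The parity argument for $g=\mathcal A\circ\psi$ now applies unchanged. □

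In particular, take one real constraint, or two in the complex case. Then every regular solution is obtained by applying GSSP to the eigenvalues of some $W_\tau$, in a suitable eigenbasis.

### 4.4 Polynomial time for a fixed number of constraints

**Theorem 4.** *Let $\mathbb F=\mathbb R$, let $\phi$ be a quadratic polynomial such that $f$ is strictly convex, and let $\epsilon\in(0,1)$. Suppose that the data, including $\epsilon$, are rational with total bit length $L$. Algorithm 2 runs in time $L^{O(m)}$ and returns a rational $X\in\mathcal R_s$. With probability at least $1/2$,*
$$f(X)\le\min_{\mathcal R_s}f+\epsilon .$$

Repeating the algorithm and keeping the best output reduces the failure probability geometrically. The proof occupies the rest of this subsection. Every constant chosen below is a power of two between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$, computable in polynomial time.

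Let $f_E$ be the objective with $W+E$ in place of $W$, where $\|E\|\le1$, and let $X_E$ minimize it over $\mathcal R_s$. Its Hessian is a rational positive definite matrix independent of $E$, with least eigenvalue at least $2^{-L^{O(1)}}$. Since $f_E(X_E)\le f_E(0)$, there is a constant $K_0$ bounding both $\|X_E\|$ and the entries of its shift in Theorem 1.

Choose $K\ge\max(4,K_0,\|A_1\|,\dots,\|A_m\|)$ such that $\|W_\tau\|+1\le K$ on the box $\|\tau\|_\infty\le K_0$. Choose $\rho\le1/(pq)$ such that $|f_E-f|\le\epsilon/8$ on the ball of radius $K_0$ whenever $E$ has entries in $[0,\rho]$. For these $E$,
$$f(X_E)\le\min_{\mathcal R_s}f+\epsilon/4. \tag{5}$$

Split the singular values of a matrix into *clusters* by cutting at every gap larger than $\delta$. If the clusters have sizes $k_c$, call $e=\sum_c\binom{k_c}2$ the *degeneracy* of the matrix. One perturbation controls the degeneracy for all shifts at once.

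**Lemma 3.** *Let $\delta\le2^{-p-1}(\rho/(15pqK^2))^{pq}$, and draw the entries of $E$ independently and uniformly from $\{\delta,2\delta,\dots,\rho\}$. With probability at least $1/2$, the matrix $W_\tau+E$ has degeneracy at most $m$ for every $\|\tau\|_\infty\le K_0$.*

*Proof.* Fix one of the at most $2^p$ lists of cluster sizes with $e\ge m+1$. If $W_\tau+E$ has these sizes, it lies within $p\delta$, entrywise, of a matrix $U\Sigma V^T$ whose singular values are at most $K$ and constant on each cluster. We first parametrize such matrices.

We can write $U=U'O$, where $O$ is orthogonal and block diagonal along the clusters, and $U'$ is a product of $\binom p2-e$ rotations in a fixed sequence of coordinate planes. To see this, let the first cluster have size $k$. Multiply the first $k$ columns on the right by an orthogonal matrix so that their top $k\times k$ block is upper triangular. For $j=1,\dots,k$, clear column $j$ using rotations in the planes $(j,i)$ with $i>k$. This takes $k(p-k)$ rotations, and we continue on the remaining block.

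The factor $O$ commutes with $\Sigma$ and can be absorbed into $V$. Givens elimination then describes $V$ by $pq-\binom{p+1}2$ angles, up to column signs. We absorb those signs into the $p$ diagonal entries of $\Sigma$. The total is $pq-e$ parameters.

Counting $\tau$ as well, $E$ lies within $p\delta$ of the image of a map with at most $pq-1$ parameters. Each parameter ranges within $[-K,K]$, and the map is $K$-Lipschitz in each. A $\delta$-net of the parameters covers these matrices $E$ by $(3K/\delta)^{pq-1}$ cubes of half-side $2pqK\delta$. Each cube contains at most $(5pqK)^{pq}$ of the $(\rho/\delta)^{pq}$ grid points. The failure probability is therefore at most
$$2^p(15pqK^2/\rho)^{pq}\,\delta\le1/2.\qquad\square$$

Let $\Gamma\ge1$ be a Lipschitz constant of $f$ on the ball of radius $3K$. Choose
$$\eta\le\min\Big\{\frac1{10\sqrt p},\ \frac{\epsilon}{20K\Gamma}\Big\},\qquad \zeta\le\frac{\eta}{9m2^p\sqrt p}.$$
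Take the least positive integers $a,b$ with $2^{-a}\le\delta^2/2$, $2^a\ge K^2+1$ and $9^{-b}\le\zeta$. Following [17], define
$$\nu(x)=\prod_{j=-a}^a(x+2^j)^{2b},\qquad h(x)=\frac{\nu(x)}{\nu(x)+\nu(-x)} .$$
On $\mathbb R$, the denominator is at least $\nu(0)=1$, and $0\le h\le1$. For $x\in[2^{-a},2^a]$, every ratio $|x-2^j|/(x+2^j)$ is at most $1$, and one of them is at most $1/3$. Since $h(-x)=1-h(x)$, we obtain
$$|h(x)-\mathbf 1_{x>0}|\le\zeta\qquad\text{for }\delta^2/2\le|x|\le K^2+1. \tag{6}$$
The box in Algorithm 2 is given by $\|\tau\|_\infty\le K_0$, $\theta_c\in[-1,K^2+1]$, and entries of $B_c$ in $[-2^p,2^p]$.

**Lemma 4.** *In the event of Lemma 3, some template has a feasible point with $\|QM-X_E\|\le\eta K$.*

*Proof.* Apply Theorem 1 to $f_E$ and take its shift $\tau$. Then $X_E=PM$, where $P=\sum_{i\in\mathcal S}u_iu_i^T$, $|\mathcal S|=s$ and $\operatorname{inv}(\mathcal S)\le m-1$. In the rank-deficient case we take $\mathcal S=[s]$.

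The inversion bound implies that $\mathcal S$ contains every $i\le s-m$ and no $i>s+m$. Consider the $n\le2m$ clusters that meet $\{s-m+1,\dots,s+m\}$. All earlier clusters are kept, and all later ones are discarded.

Place $\theta_0>\dots>\theta_n$ at the midpoints of the gaps that bound these clusters in the spectrum of $MM^T$. Use $K^2+1$ or $-1$ at an end of the spectrum. Each threshold is at distance at least $\delta^2/2$ from the spectrum.

Let $U_c$ hold the $k_c$ left singular vectors of cluster $c$, and put $\Pi_c=U_cU_c^T$. Then $P\Pi_c=U_cD_cU_c^T$ for a diagonal $0/1$ matrix $D_c$. By Cauchy–Binet, some set $J_c$ of $k_c$ rows gives a submatrix $R_c$ of $U_c$ with $|\det R_c|\ge2^{-p/2}$. As $\|R_c\|_2\le1$, we have $\|R_c^{-1}\|_2\le2^{p/2}$.

Let $B_c$ equal $R_c^{-T}D_cR_c^{-1}$ on $J_c\times J_c$ and zero elsewhere. Then
$$\|B_c\|_2\le2^p,\qquad \Pi_cB_c\Pi_c=P\Pi_c .$$
By Lemma 3, the sets $J_c$ form a template.

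With the exact step function in place of $h$, formula (2) would give $P$. By (6),
$$\|Q-P\|_2\le\zeta+2m\cdot4\zeta\,2^p,\qquad\text{so}\qquad\|Q-P\|\le\eta .$$
It follows that $\|Q^2-Q\|\le3\eta$, $\operatorname{tr}Q\le s+\frac14$ and $\|QM-X_E\|\le\eta K$. □

*Proof of Theorem 4.* We first check that every feasible point can be rounded. Each real $x$ is within $2|x^2-x|$ of $\{0,1\}$. Rounding the eigenvalues of $Q$ therefore gives an orthogonal projector $P'$ with $\|P'-Q\|\le6\eta$. Its trace is at most $s+\frac14+6\eta\sqrt p<s+1$. Hence $QM$ is within $6\eta K$ of $P'M\in\mathcal R_s$.

Compute a rational matrix within $\eta K$ of $QM$. Then compute a rational rank-$s$ approximation of it whose error exceeds the least possible by at most $\eta K$, using an approximate SVD in factored form. The output $X\in\mathcal R_s$ satisfies $\|X-QM\|\le9\eta K$. If Step 2 is solved to accuracy $\epsilon/4$, then (5) and Lemma 4 give, with probability at least $1/2$,
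$$f(X)\le\min_{\mathcal R_s}f+\frac\epsilon4+\frac\epsilon4+10\eta K\Gamma\le\min_{\mathcal R_s}f+\epsilon .$$

It remains to bound the running time. The entries of $QM$ are rational functions of at most $7m+1$ variables, with common denominator
$$\prod_{c=0}^n\det\big(\nu(MM^T-\theta_cI)+\nu(\theta_cI-MM^T)\big)^2\ge1 .$$
Their degrees and coefficient lengths are $L^{O(1)}$, so they can be expanded by interpolation in time $L^{O(m)}$. They are also $2^{L^{O(1)}}$-Lipschitz on the box. Thus $L^{O(1)}$ bits of the variables determine $QM$ to the accuracy required above.

We use the following result of Renegar [20]. Consider $t$ polynomial inequalities of degree at most $D\ge2$ in $v$ variables, including a bounding box, with coefficients of at most $\kappa$ bits. In $\kappa^{O(1)}(tD)^{O(v)}$ bit operations, one can decide feasibility and, if the system is feasible, approximate a solution to within $2^{-\kappa}$.

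After clearing denominators, bisection on the objective value reduces each template to $L^{O(1)}$ such systems with $t,v=O(m)$. There are $p^{O(m)}$ templates, which gives the stated time. □

**Corollary 2.** *Suppose Problem 1 has real rational data and optimal value $\mathrm{OPT}\le R$, where $R$ is part of the input. In time $L^{O(m)}$ one can compute $X\in\mathcal R_s$ such that, with probability at least $1/2$,*
$$\|X-W\|^2\le\mathrm{OPT}+\epsilon,\qquad\|\mathcal A(X)-\lambda\|\le\epsilon .$$

*Proof.* Apply Theorem 4 with $\phi(z)=(R+1)\epsilon^{-2}\|z-\lambda\|^2$. □

If $s\ge m$, the bound $R$ need not be supplied. A basic solution of $\mathcal A(X)=\lambda$ has at most $m$ nonzero entries, so it is feasible and provides one.

**Remark 3** (The exponent). An $L^{o(m)}$ bound in Theorem 4 would refute randomized ETH. Under that hypothesis, $m$-SUM on $m$ sets of $N$ integers with $O(m\log N)$ bits requires time $N^{\Omega(m)}$ [21].

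Given such sets $Z_1,\dots,Z_m$, let $W_\tau$ be diagonal, with entries $\tau_k-z$ for $z\in Z_k$ and one further entry $\sum_k\tau_k$. Put $s=p-m-1$ and, for $\gamma>0$,
$$f(X)=\min_\tau\big\{\|X-W_\tau\|^2+\gamma\|\tau\|^2\big\}.$$
This is a strictly convex quadratic of the form in Problem 2. Its minimum over $\mathcal R_s$ is the minimum over $\tau$ of $\gamma\|\tau\|^2$ plus the $m+1$ smallest squared diagonal entries of $W_\tau$.

If some $z_k\in Z_k$ sum to zero, this minimum is at most $\gamma m\max z^2$. Conversely, suppose $m+1$ diagonal entries have modulus less than $1/(m+1)$. They must consist of one entry from each set and the last entry, which forces a zero sum. Taking $\epsilon$ and $\gamma m\max z^2$ at most $1/(3(m+1)^2)$ therefore decides the instance. The reduction uses a concave $\phi$, so it gives no lower bound for Problem 1 itself.

## 5 Examples

### 5.1 The exceptional set of the general simplex

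Take $W=\operatorname{diag}(w)$ and the constraint $\operatorname{tr}X=\lambda$. Let $\Lambda$ be the set of budgets that no hard thresholding of any $w+\tau\mathbb 1$ attains, as in [1]. Then *$\lambda\in\Lambda$ exactly when no nearest rank-$s$ matrix of trace $\lambda$ is symmetric.*

Indeed, if $\lambda\notin\Lambda$, then (1) shows that a diagonal matrix is optimal. Conversely, by Corollary 1 a symmetric solution $X$ is a best approximation of some $M=W+\tau I$. It satisfies $XM=X^2=MX$, so $X$ and $M$ have a common eigenbasis. The eigenvalues of $X$ then form a hard thresholding of $w+\tau\mathbb 1$ with sum $\lambda$.

For instance, let $w=(1,-1)$, $s=1$ and $\lambda=0$. The only symmetric feasible matrix is $0$, with squared error $2$. The feasible matrix $\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ has squared error $1$.

### 5.2 Two constraints and one inversion

Let $W=\operatorname{diag}(2,1)$ and $s=1$, and impose $X_{12}=0$ and $4X_{11}+X_{22}=1$. The rank constraint forces $X_{11}X_{22}=0$. The two candidates are $\operatorname{diag}(0,1)$ and $\operatorname{diag}(\frac14,0)$, with squared errors $4$ and $65/16$. The first is the solution, and it is a selection of
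$$W_\tau=\begin{pmatrix}2+4\tau_2&\tau_1\\0&1+\tau_2\end{pmatrix}$$
only for $\tau=0$. There it keeps the smaller singular value, so no shifted truncation finds it.

## 6 Conclusions

For low-rank matrices, shifting and truncating is exact under one linear constraint. Each further real constraint permits exactly one more inversion in a regular solution. This structure makes the projection computable in polynomial time for any fixed number of constraints, although the corresponding vector problem is NP-hard with one.

Algorithm 2 is a complexity result, and we make no claim about its practical speed. It is randomized, and it meets the linear constraints only to the prescribed accuracy. We leave open whether it can be derandomized, and whether Problem 1 can be solved in time $c(m)L^{O(1)}$.

## References

[1] A. Kyrillidis, S. Becker, and V. Cevher. Sparse projections onto the simplex. arXiv:1206.1529, version of June 2012.

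[2] A. Kyrillidis, S. Becker, V. Cevher, and C. Koch. Sparse projections onto the simplex. In *ICML*, 2013.

[3] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

[4] C. Grussler, A. Rantzer, and P. Giselsson. Low-rank optimization with convex constraints. arXiv:1606.01793, 2016.

[5] F. Andersson, M. Carlsson, and C. Olsson. Convex envelopes for fixed rank approximation. arXiv:1608.07731, 2016.

[6] D. Hou, T. Tang, K.-C. Toh, and S. Wang. On the efficient computation of proximal operators of affine-constrained nonconvex functions. arXiv:2602.23626, 2026.

[7] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

[8] Y. Li and W. Xie. On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. In *IPCO*, 2024.

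[9] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 2005.

[10] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.

[11] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 2014.

[12] U. Helmke and M. A. Shayman. Critical points of matrix least squares distance functions. *Linear Algebra Appl.*, 1995.

[13] H. Wielandt. An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.*, 1955.

[14] R. Bott and H. Samelson. Applications of the theory of Morse to symmetric spaces. *Amer. J. Math.*, 1958.

[15] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 1990.

[16] A. Barvinok. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.*, 2001.

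[17] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[18] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

[19] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[20] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 1992.

[21] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.
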